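# Detection and Localization of a Long Straight Fiber on a Budget of Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thin fiber crossing a noisy $n\times n$ image cannot be reliably detected from a fixed set of fewer than $n$ pixels. Horev, Nadler, Arias-Castro, Galun, and Basri, who proved this, asked what can be done with compressed measurements. We answer this question for one straight, one-pixel-wide fiber of known contrast $\mu\le1$ in unit white Gaussian noise. The measurements are exact linear functionals of the noisy image, and $n\ge C\mu^{-2}\ln(e/\mu)$. Detection then takes $\Theta(\mu^{-4})$ adaptive measurements, whatever the image size. Without adaptivity there is a sharp threshold at $16\mu^{-4}\ln^2(1/\mu)$ measurements, as $\mu\to0$ with $n\mu^2/\ln(1/\mu)\to\infty$. For $16\le R\le n/16$, locating the fiber to within $n/R$ pixels in $r$ adaptive rounds requires $\Omega(\mu^{-2}R^{1/(2^r-1)})$ measurements. An explicit scheme matches this bound, up to a constant factor and an additive $O(\mu^{-4}\ln^2(e/\mu)+\ln R)$. Thus, at fixed contrast, 16-pixel accuracy costs $\Theta(n)$, $\Theta(n^{1/3})$, and $\Theta(n^{1/7})$ measurements in one, two, and three rounds. With unlimited rounds it costs $\Theta(\ln\ln n)$.

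**Key words.** edge detection, compressed sensing, adaptive sensing, lower bounds, design of experiments

**AMS subject classifications.** 68U10, 62K05, 62F03, 94A12

## 1. Introduction.

Long and faint linear structures, such as power lines or filaments, often have to be found in images too large to be processed in full. Horev et al. [9] studied this task when only $s$ pixels of an $n\times n$ image may be sampled. They showed that $s\ge n$ is necessary and that whole columns maximize a worst-case Kullback–Leibler (KL) criterion. Their strip-based algorithm detects contrast $\mu$ from about $n\mu^{-2}\ln n$ pixels. They closed with the problem of detecting edges from compressed sensing data.

Some devices, such as the single-pixel camera [8], return a weighted sum of many pixels in one measurement. This leads to two questions: (i) How many linear measurements reveal the presence of a fiber, and which ones should be taken? (ii) How many reveal its position, and how does this depend on the number of times the design may be updated?

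We answer both for a single straight fiber of known contrast $\mu\le1$ on a zero background. Let $\lambda=\ln(e/\mu)$, and assume $n\ge C\lambda/\mu^2$ and $16\le R\le n/16$. The optimal numbers of measurements are as follows.

| Rounds | Detection | Localization to $n/R$ pixels |
|---|---|---|
| $1$ | $(16+o(1))\lambda^2/\mu^4$ | $\Theta(R/\mu^2)$ |
| $r$ | $\Omega(\mu^{-4})$ and $O(\lambda^2/\mu^4)$ | $\Theta(R^{1/(2^r-1)}/\mu^2)$ |
| unlimited | $\Theta(\mu^{-4})$ | $\Theta(\mu^{-4}+\ln\ln R)$ |

The constant 16 refers to vanishing error as $\mu\to0$ and $n\mu^2/\lambda\to\infty$. The first two localization entries always hold as lower bounds, and they are attained whenever they exceed $\lambda^2/\mu^4+\ln R$. All implied constants are absolute. In particular, the barrier of $n$ observations disappears for detection and persists for nonadaptive pixel-scale localization, where one additional round lowers it to $n^{1/3}$.

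Section 3 solves the design problem of [9] asymptotically over all linear measurements. Section 4 derives the detection threshold and the lower bounds. The matching algorithm is described in section 5, and its cost is analyzed in section 6.

**1.1. Related work.** Detection of lines from a complete image is treated in [3], and the pixel-sampling approach of [9] was extended to curved edges in [18]. Random projections lose signal-to-noise ratio in proportion to the compression, an effect known as noise folding [4]. We show in section 3 that for fiber detection they give the same KL-divergence as column sampling.

For unstructured sparse vectors under measurement noise, adaptivity gains little [1], [2]. Larger gains are known for blocks and other structured supports [5], [7]. The closest results on rounds concern recovery of one dominant coordinate among $N$. There, adaptivity reduces the cost from order $\ln N$ to order $\ln\ln N$ [11], [15], with lower bounds of order $(\ln N)^{1/r}$ for a fixed number $r$ of rounds [12]. For fibers, the gaps between consecutive rounds are polynomial. We are not aware of earlier bounds of this kind, or of the detection thresholds above.

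Several of our tools are classical: the half-derivative smoothing of the Radon transform [14], sampling of its bow-tie spectrum [16], eigenvalue sum bounds in the style of Li and Yau [13], and the truncated second moment method (see, e.g., [6]). Decoding gratings from coarse to fine is akin to temporal phase unwrapping [10], and the centroid step in Theorem 6.2 adapts an idea of [11]. A squaring recursion also governs parallel maximum finding [17].

## 2. Problem setup.

Pixel $(i,j)$, $1\le i,j\le n$, has center $(x_i,y_j)=((i-\frac12)/n,(j-\frac12)/n)$. For $\theta=(u,v)\in\mathbb R^2$ let $y_\theta(x)=(1-x)u+xv$. The *fiber* with end points $\theta\in U=[0,1)^2$ consists of the pixels with $y_\theta(x_i)\in[(j-1)/n,j/n)$, one in each column. Let $e_\theta$ be its indicator. The image is

$$
I=\xi\quad\text{under }P_0,\qquad I=\mu e_\theta+\xi\quad\text{under }P_\theta, \tag{2.1}
$$

where the $\xi_{ij}$ are independent $N(0,1)$ and $\mu\in(0,1]$ is known. This is the one-pixel-wide case of the class $\mathcal I_1$ of [9].

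A *measurement* is a number $\langle a,I\rangle$, for any $a\in\mathbb R^{n\times n}$. An *$r$-round scheme with budget $m$* takes at most $m$ measurements in total, in $r$ batches. Each batch may depend on earlier answers and on a random seed. Every scheme with budget $m$ can be viewed as an $m$-round scheme.

The *risk* of a test is $P_0(\text{alarm})+\sup_\theta P_\theta(\text{no alarm})$. A scheme *detects* if its risk is at most $1/2$. It *localizes at resolution $R$* if its output satisfies $P_\theta(|\hat\theta-\theta|\le1/R)\ge3/4$ for all $\theta\in U$. Throughout, $|\cdot|$ is the maximum norm on $\mathbb R^2$, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes absolute constants.

In lower bounds we may assume, by Gram–Schmidt, that all measurement vectors are orthonormal. Given the past, the answers in a batch are then independent Gaussians of variance one. If two such laws of the transcript have conditional means differing by $d_1,d_2,\dots$, the chain rule gives

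$$
KL=\tfrac12\,\mathbb E\sum\nolimits_k d_k^2, \tag{2.2}
$$

with expectation under the first law. We combine this with Pinsker's inequality $TV\le\sqrt{KL/2}$, which by concavity also holds for averages over $\theta$.

## 3. Which measurements to take.

A nonadaptive design is a subspace $V$, with orthogonal projection $\Pi_V$. The criterion of [9] becomes

$$
M(V)=\frac{\mu^2}{2}\inf_{\theta\in U}\|\Pi_Ve_\theta\|^2 .
$$

For $m$ pixels, with $n$ dividing $m$, its optimal value is $\mu^2m/(2n)$. We show that over all subspaces of dimension $m$ it is $(1+o(1))\mu^2\sqrt m$, provided $1\ll m\ll n^2$.

**3.1. A bound for every design.** Let $\mathcal H$ be the Hilbert space of tuples $\phi=(\phi_1,\dots,\phi_n)$ in $L^2(\mathbb R)$, with $\|\phi\|^2=\frac1n\sum_i\int|\phi_i|^2$. Define

$$
T\phi(\theta)=\frac1n\sum_i\phi_i(y_\theta(x_i)).
$$

We identify $a\in\mathbb R^{n\times n}$ with the tuple given by $\phi_i=na_{ij}$ on $[(j-1)/n,j/n)$ and $\phi_i=0$ outside $[0,1)$. This identification is an isometry, and $T\phi(\theta)=\langle a,e_\theta\rangle$ on $U$.

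**Lemma 3.1.** *With $\hat\phi_i(\omega)=\int\phi_i(y)e^{-2\pi\mathrm i\omega y}dy$, every $\phi\in\mathcal H$ satisfies*

$$
\int_U|T\phi|^2\,d\theta\le\int\Big(\frac1{|\omega|}+\frac2n\Big)\frac1n\sum_i|\hat\phi_i(\omega)|^2\,d\omega .
$$

*Proof.* Write $\theta=(u,u+b)$ and enlarge $U$ to $u\in\mathbb R$, $|b|\le1$. The Fourier transform of $T\phi$ in $u$ is

$$
G(\omega,b)=\frac1n\sum_i\hat\phi_i(\omega)e^{2\pi\mathrm i\omega bx_i}.
$$

As a function of $b$, $|G|^2$ has period $n/|\omega|$ and mean $n^{-2}\sum_i|\hat\phi_i(\omega)|^2$. Its integral over $[-1,1]$ is at most $2+n/|\omega|$ times this mean. Plancherel's identity finishes the proof. ∎

**Proposition 3.2.** *Every subspace $V\subset\mathbb R^{n\times n}$ of dimension $d$ satisfies*

$$
\int_U\|\Pi_Ve_\theta\|^2\,d\theta\le2\sqrt d+\frac{2d}n\le4\sqrt d. \tag{3.1}
$$

*Proof.* View $T$ as an operator from $\mathcal H$ to $L^2(U)$. The left side equals $\sum_k\|Ta_k\|^2$ for an orthonormal basis $(a_k)$ of $V$. By Ky Fan's principle, it is at most the sum of the $d$ largest eigenvalues of $TT^*$.

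For $\Omega>0$, let $F$ be the Fourier multiplier $\min(1,|\omega|/\Omega)$ on $\mathcal H$, and split

$$
TT^*=TFT^*+T(1-F)T^*.
$$

By Lemma 3.1, the first term has norm at most $1/\Omega+2/n$. For each $\theta$, the functional $\phi\mapsto T(1-F)^{1/2}\phi(\theta)$ has squared norm $\int(1-|\omega|/\Omega)_+d\omega=\Omega$. Hence the second term is positive semidefinite with trace $\Omega$.

The eigenvalue sum is therefore at most $d/\Omega+2d/n+\Omega$. Take $\Omega=\sqrt d$. The last inequality in (3.1) follows from $d\le n^2$. ∎

**3.2. An optimal design.** The constant 2 is attained by band-limited ridges that join about $\sqrt m$ equispaced points on the left side of the image to as many on the right.

**Proposition 3.3.** *Let $m\to\infty$ and $m/n^2\to0$. There are a subspace $V$ of dimension at most $m$ and unit vectors $t_{\theta'}\in V$, $\theta'\in U$, such that*

$$
\langle t_{\theta'},e_\theta\rangle\ge(1-o(1))(2\sqrt m)^{1/2}
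$$

*uniformly over $\theta,\theta'\in U$ with $|\theta-\theta'|\le1/(\sqrt m\ln m)$.*

*Proof.* Fix a small $\varepsilon>0$ and put $\Omega=(\sqrt m-1)/(1+2\varepsilon)$. Choose a smooth even $\hat\psi$ with values in $[0,1]$, supported in $\varepsilon\le|\omega|\le1-\varepsilon$ and equal to 1 on $2\varepsilon\le|\omega|\le1-2\varepsilon$. Then $\psi(0)\ge2(1-4\varepsilon)$, $|\psi|\le2$, and $\int\psi^2\le2$. For $\theta\in\mathbb R^2$ define

$$
\tau_\theta(i,j)=\mathbf 1\{\varepsilon\le x_i\le1-\varepsilon\}\,\psi\big(\Omega(y_j-y_\theta(x_i))\big).
$$

Let $V$ be spanned by the $\tau_{z/\Omega}$ with $z\in\mathbb Z^2$ and $z/\Omega\in[-\varepsilon,1+\varepsilon]^2$. There are at most $m$ of these.

Eventually $n\ge2\Omega$, and Poisson summation in each column gives $\|\tau_\theta\|^2\le2n^2/\Omega$ for all $\theta\in\mathbb R^2$. For $\theta,\theta'$ as in the statement, the argument of $\psi$ in $\tau_{\theta'}$ is $o(1)$ at every pixel of the fiber $\theta$. Thus

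$$
\langle\tau_{\theta'},e_\theta\rangle\ge2n(1-6\varepsilon-o(1)). \tag{3.2}
$$

It remains to approximate $\tau_{\theta'}$ within $V$. As a function of $\Omega\theta$, each entry of $\tau_\theta$ is a superposition of exponentials with frequencies $\omega(1-x_i,x_i)$. These lie in a fixed compact subset of

$$
W=\{\kappa\in\mathbb R^2:\ \kappa_1\kappa_2>0,\ |\kappa_1+\kappa_2|<1\}.
$$

Modulo $\mathbb Z^2$, the two triangles of $W$ are the two open halves of the unit square, so the integer translates of $W$ are disjoint. Take a real, smooth, even $\hat\chi$, compactly supported in $W$ and equal to 1 on that compact subset. Poisson summation, applied to each exponential, yields

$$
\tau_{\theta'}=\sum_{z\in\mathbb Z^2}\chi(\Omega\theta'-z)\,\tau_{z/\Omega}.
$$

The terms that are not generators of $V$ have $|\Omega\theta'-z|>\varepsilon\Omega$. Since $\chi$ is a Schwartz function, their coefficients have absolute sum $o(1)$. Dropping them leaves a vector in $V$ that still satisfies (3.2) and has norm at most $(1+o(1))n\sqrt{2/\Omega}$. After normalization, its inner product with $e_\theta$ is at least $(1-6\varepsilon-o(1))\sqrt{2\Omega}$. Finally, let $\varepsilon\to0$ sufficiently slowly. ∎

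*Remark* 1. A uniformly random $m$-dimensional subspace has $\mathbb E\|\Pi_Ve_\theta\|^2=m/n$, the same value as column sampling. By (2.2), Gaussian random measurements therefore need $m\ge n/\mu^2$ to detect.

## 4. Theoretical analysis.

**4.1. Detection.** Proposition 3.2 also limits adaptive schemes, because under $P_0$ the measured subspace does not depend on $\theta$.

**Theorem 4.1.** *A scheme with any number of rounds that detects, or that localizes at a resolution $R\ge4$, has $m\ge1/(16\mu^4)$.*

*Proof.* By (2.2) and (3.1), the average over $\theta$ of $KL(P_0\|P_\theta)$ is at most $2\mu^2\sqrt m$. In both tasks, the average total variation distance between the transcripts is at least $1/2$. For detection this is immediate. For localization, the average of $P_0(|\hat\theta-\theta|\le1/R)$ is at most $(2/R)^2\le1/4$, whereas under $P_\theta$ this event has probability at least $3/4$. Pinsker's inequality gives $2\mu^2\sqrt m\ge1/2$. ∎

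Lemma 5.1 below attains this order. Without adaptivity, a squared logarithm is unavoidable.

**Theorem 4.2.** *Let $\mu\to0$ and $n\mu^2/\lambda\to\infty$. Put $m_*=16\lambda^2/\mu^4$ and fix $\eta\in(0,1)$.*

(i) *Some deterministic one-round scheme with budget $(1+\eta)m_*$ has risk tending to 0.*

(ii) *Every deterministic one-round scheme with budget $(1-\eta)m_*$ has risk tending to 1. Every randomized one has risk at least $\eta/5-o(1)$.*

*Proof.* (i) Use Proposition 3.3, and let $\theta'$ range over a net of $N=O(m\ln^2m)$ points with the required mesh. Under $P_0$, each $\langle t_{\theta'},I\rangle$ is standard normal, and $2\ln N=(8+o(1))\lambda$. Under $P_\theta$, one of these statistics has a positive mean whose square is at least $(8-o(1))\lambda\sqrt{1+\eta}$. Raise an alarm if the maximum exceeds $\sqrt{8\lambda(1+\eta/4)}$. Since $1<1+\eta/4<\sqrt{1+\eta}$, both error probabilities vanish.

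(ii) Fix the measured subspace $V$ and put $s_\theta=\mu\Pi_Ve_\theta$. All estimates below are uniform in $V$. As $\sqrt m/n\to0$, Proposition 3.2 gives $\int_U\|s_\theta\|^2\le8\lambda(1-\eta/2+o(1))$. By Markov's inequality, the set

$$
G=\{\theta\in U:\ \|s_\theta\|^2\le8\lambda(1-\eta/4)\}
$$

eventually has area at least $\eta/5$.

Next we show that few pairs of signals are correlated. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\int_U(\Pi_Ve_\theta)(\Pi_Ve_\theta)^{\mathsf T}d\theta$ on $V$. Applying (3.1) to the span of the first $k$ eigenvectors gives $\nu_k\le4/\sqrt k$. Hence

$$
\iint_{U^2}\langle s_\theta,s_{\theta'}\rangle^2=\mu^4\sum_k\nu_k^2\le16\mu^4(1+\ln m)=O(\mu^4\lambda).
$$

The fraction of pairs in $G^2$ with $\langle s_\theta,s_{\theta'}\rangle>1/\lambda$ is thus $O(\mu^4\lambda^3/\eta^2)$.

Let $L_\theta$ be the likelihood ratio of the measurements, let $D=e^{(4-\eta/2)\lambda}$, and put $\tilde L_\theta=L_\theta\mathbf 1\{L_\theta\le D\}$. Under $P_\theta$, $\ln L_\theta\sim N(\|s_\theta\|^2/2,\|s_\theta\|^2)$. On $G$ this has mean at most $(4-\eta)\lambda$ and variance at most $8\lambda$. Therefore $\mathbb E_0\tilde L_\theta\to1$ uniformly on $G$. Moreover,

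$$
\mathbb E_0\tilde L_\theta\tilde L_{\theta'}\le\min\big(e^{\langle s_\theta,s_{\theta'}\rangle},D\big).
$$

The average of $\tilde L_\theta$ over $G$ thus has mean $1-o(1)$ and second moment at most $e^{1/\lambda}+O(D\mu^4\lambda^3/\eta^2)=1+o(1)$. It tends to 1 in $L^1(P_0)$, and so does the average of $L_\theta$.

Consequently, the false alarm probability plus the average miss probability over $G$ is at least $1-o(1)$. This proves the first claim. With the miss probability averaged over $U$ instead, the sum is at least $\eta/5-o(1)$, and this bound survives averaging over a random seed. ∎

**4.2. Localization.** For an integer $k$, divide $U$ into $k^2$ equal square *$k$-cells*. Let $e_\theta^{(k)}$ be the average of $e_{\theta'}$ over the $k$-cell containing $\theta$. One measurement is only weakly sensitive to the position of $\theta$ within its cell.

**Lemma 4.3.** *For $1\le k\le n$ and $\|a\|=1$,*

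$$
\int_U\langle a,e_\theta-e_\theta^{(k)}\rangle^2\,d\theta\le42/k .
$$

*Proof.* Let $\phi\in\mathcal H$ represent $a$, let $f=T\phi$, and let $|\delta|\le1/k$. Then $f(\cdot+\delta)-f=T\phi'$, where $\phi_i'=\phi_i(\cdot+y_\delta(x_i))-\phi_i$. We have $|\hat\phi_i'|^2\le\min(4,4\pi|\omega|/k)|\hat\phi_i|^2$, so Lemma 3.1 gives

$$
\int_U|f(\theta+\delta)-f(\theta)|^2\,d\theta\le\frac{4\pi}k+\frac8n\le\frac{21}k .
$$

The integral in the statement equals $\frac{k^2}2\sum_Z\iint_{Z\times Z}|f(\theta)-f(\theta')|^2$, summed over the $k$-cells $Z$. The differences $\theta'-\theta$ lie in a square of area $4/k^2$, which gives the claim. ∎

**Theorem 4.4.** *Let $4\le R\le n$. An $r$-round scheme that localizes at resolution $R$ has*

$$
m\ge\frac{R^{1/(2^r-1)}}{1500\,\mu^2}. \tag{4.1}
$$

*With any number of rounds, $m\ge\frac13\ln\ln R$.*

*Proof.* Put $A=\lceil168\mu^2m\rceil$, $k_0=1$, and $k_j=2^jAk_{j-1}^2$. The corresponding partitions into cells are nested, and by induction $k_j=2^{-j}(4A)^{2^j-1}$. Suppose that $4k_r\le R$, so that in particular all $k_j\le n$.

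Draw $\theta$ uniformly from $U$. Define an auxiliary law $Q_\theta$ of the transcript by answering each vector $a$ of round $j$ with

$$
\mu\langle a,e_\theta^{(k_j)}\rangle+N(0,1),
$$

using fresh independent noise. Under $Q_\theta$, the first $j$ rounds depend on $\theta$ only through its $k_j$-cell.

Given the vectors of round $j$ and the $k_{j-1}$-cell, $\theta$ is therefore uniform in that cell, with density $k_{j-1}^2$. By (2.2) and Lemma 4.3,

$$
\int_UKL(Q_\theta\|P_\theta)\,d\theta\le\frac{\mu^2}2\sum_{j=1}^rm\,k_{j-1}^2\,\frac{42}{k_j}\le\frac{21\mu^2m}A\le\frac18 .
$$

The average total variation distance is thus at most $1/4$.

Likewise, under the auxiliary law, $\theta$ is uniform in its $k_r$-cell given that cell and the output. The success probability under this law is hence at most $(2k_r/R)^2\le1/4$. The true average success probability is then at most $1/2$, a contradiction. We conclude that

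$$
R<4k_r\le(8A)^{2^r-1}. \tag{4.2}
$$

Theorem 4.1 gives $\mu^2m\ge1/16$, so $A\le184\mu^2m$, and (4.1) follows. For the last claim take $r=m$. Then $\ln R\le2^m\ln(1500m)$, whence $\ln\ln R\le3m$. ∎

*Remark* 2. The proof of (4.2) uses only that each vector has unit norm and each answer has fresh unit noise. It therefore also applies to the common model in which a clean image is measured with unit vectors and noise is added to the answers.

## 5. The localization algorithm.

The algorithm finds a coarse estimate and then halves its error repeatedly. Each halving uses two strips at the ends of the image, as in [9]. Its measurements can be taken before the estimate that it refines is known, so that many halvings fit into one round.

> **Input:** contrast $\mu$, resolution $R$, number of rounds $r$.
>
> **Output:** the two end points of the fiber.
>
> 1. In the first round, sum the image over a grid of wide tubes.
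> 2. In every round, measure gratings at a range of scales around the last available estimate.
> 3. After every round, decode its gratings from coarse to fine.

**Step 1: Coarse search.** Let $C_1$ be a sufficiently large constant, and let $k_*$ be the least power of two that is at least $C_1\lambda/\mu^2$.

**Lemma 5.1.** *Let $n\ge k_*$. There is a one-round scheme with $k_*^2$ measurements that, with probability at least $0.97$, returns nothing under $P_0$ and returns the center of a $k_*$-cell within $16/k_*$ of $\theta$ under $P_\theta$. An adaptive scheme achieves the same with $O(\mu^{-4})$ measurements.*

*Proof.* To test a $k$-cell with center $\theta'$, where $k\le n$, sum the image over the tube $|y_j-y_{\theta'}(x_i)|\le1/k$. The cell *passes* if the sum is at least $3\mu n/4$. The tube has at most $3n^2/k$ pixels, and it contains the whole fiber if $\theta$ lies in the cell.

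Call the cell *far* if $|\theta-\theta'|>16/k$. Under $P_0$, call all cells far. A fiber pixel in the tube has $|y_\theta(x_i)-y_{\theta'}(x_i)|\le3/(2k)$. For a far cell this confines $x_i$ to an interval of length at most $3/14.5$, so the tube contains at most $n/2$ fiber pixels. Thus the true cell fails, or a given far cell passes, with probability at most $e^{-\mu^2k/96}$.

The one-round scheme tests all $k_*$-cells and returns any that passes. Its error probability is at most $k_*^2e^{-\mu^2k_*/96}\le0.01$.

The adaptive scheme starts at the least power of two $k'\ge C_1/\mu^2$ and tests all $k'$-cells. It then tests the four children of each passing cell, continuing down to level $k_*$. At most $33^2$ cells per level are not far, so the expected number of measurements is at most

$$
k'^2+4\sum_{k=k',2k',\dots,k_*}\big(33^2+k^2e^{-\mu^2k/96}\big)=O(\mu^{-4}).
$$

Abort at 100 times this bound. An abort, the failure of a true cell at some level, and the passing of a far $k_*$-cell each have probability at most $0.01$. ∎

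**Steps 2 and 3: Halving by gratings.** Below, $\theta^\circ$ is the estimate available when the measurements are chosen, and $\tilde\theta$ is the estimate available when they are decoded.

**Lemma 5.2.** *Let $8/n\le h\le H\le1$, $1\le K\le\mu^2/(32h)$, and $\theta^\circ\in\mathbb R^2$. There are a batch of at most*

$$
C\Big(1+\frac{KH^2}{\mu^2h}\Big) \tag{5.1}
$$

*measurements with $0/1$ weights and a decoding rule with the following property. If $|\theta-\theta^\circ|\le H$, then outside an event of $P_\theta$-probability at most $Ce^{-K/240}$, the rule maps every $\tilde\theta$ within $2h$ of $\theta$ to a point of $(h/2)\mathbb Z^2$ within $h$ of $\theta$.*

*Proof.* We estimate $u$; the estimate of $v$ is obtained by reflection. Set

$$
g=h/2,\qquad z=K/\mu^2,\qquad\ell=\min(1/32,\,zH),\qquad B=\max(11,\lceil zH/\ell\rceil).
$$

Then $\ell\ge zh$ and $\ell\ge zH/B$. Use only pixels with $x_i\le\ell$ and $|y_j-y_{\theta^\circ}(x_i)|\le2H$. These include all fiber pixels in the first $N\ge n\ell/2$ columns.

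For a slope $b$ and an integer $q$, the *bar* $(b,q)$ consists of those pixels with $|y_j-bx_i-qg|\le5g/4$. A *grating* is the union of the bars of one slope over one residue class of $q$ modulo $B$. Measure the sum over every grating whose slope is a multiple of $g/(2\ell)$ within $2H+g/(2\ell)$ of the slope of $\theta^\circ$. There are at most $B(3+16H\ell/h)$ such gratings. Since $B\le C(1+zH)$, $B\ell\le CzH$, and $h\le H$, this gives (5.1).

Given $\tilde\theta=(\tilde u,\tilde v)$, the decoder takes the multiple $b$ of $g/(2\ell)$ nearest to $\tilde v-\tilde u$. Among the $q$ with $|qg-\tilde u|\le4.5g$, it selects the one whose grating has the largest sum, and it returns $qg$.

To see that this works, note that

$$
|b-(v-u)|\le\frac g{4\ell}+8g\le\frac g{2\ell}.
$$

Hence slope $b$ was measured, and all $N$ fiber pixels satisfy $|y_j-bx_i-u|\le g/2+1/(2n)\le5g/8$. The integer nearest to $u/g$ is examined, and its bar contains all of them.

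Conversely, a bar $(b,q')$ containing a fiber pixel has $|q'g-u|<2g$. Every examined $q$ has $|qg-u|\le8.5g$. Since $B\ge11$, the grating of an examined $q$ can meet the fiber only through the bar $q$ itself, and then $|qg-u|<h$. The decoder is therefore correct if every examined sum has noise below $\mu N/2$ in absolute value.

In each column, a grating has at most $4H/(Bg)+2$ bars, each of at most $3gn$ pixels. Its noise variance is thus at most $Nn(12H/B+3h)\le15Nn\ell/z$, and its noise reaches $\mu N/2$ with probability at most $2e^{-K/240}$. Over all admissible $\tilde\theta$, only 3 slopes and 18 values of $q$ can be examined. A union bound completes the proof. ∎

## 6. Complexity.

It remains to distribute the halvings among the rounds.

**Theorem 6.1.** *Let $n\ge C\lambda/\mu^2$, $16\le R\le n/16$, and $r\ge1$. A deterministic $r$-round scheme with $0/1$ weights localizes at resolution $R$ with*

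$$
m\le C\Big(\frac{R^{1/(2^r-1)}}{\mu^2}+\frac{\lambda^2}{\mu^4}+\ln R\Big).
$$

*Proof.* Round 1 includes the one-round scheme of Lemma 5.1, which has accuracy $h_0=16/k_*$. If $h_0\le1/R$ we are done. Otherwise put $h_i=2^{-i}h_0$, and let $i_*$ be the first index with $h_{i_*}\le1/R$. Then $h_{i_*}\ge8/n$ and $i_*\le C\ln R$.

Let $\rho=R^{1/(2^r-1)}$ and $S_j=2^j\rho^{2^j-1}$, so that

$$
S_0=1,\qquad S_r\ge R,\qquad S_j/S_{j-1}^2=2^{2-j}\rho .
$$

Let $i_j$ be the least $i\ge0$ with $h_i\le1/S_j$, capped at $i_*$. Thus $i_0=0$ and $i_r=i_*$. For each $i\in(i_{j-1},i_j]$, round $j$ takes the batch of Lemma 5.2 with

$$
h=h_i,\qquad K=K_i=C_2\min(i,\ j+i_j-i).
$$

In round 1, use $H=1$ and $\theta^\circ=(\frac12,\frac12)$. In round $j\ge2$, use $H=h_{i_{j-1}}$ and let $\theta^\circ$ be the current estimate. After each round, decode in increasing order of $i$. The hypothesis $K_i\le\mu^2/(32h_i)$ holds if $C_1\ge512C_2$.

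The reference $\theta^\circ$ depends on the noise. However, if no error has occurred, it belongs to a deterministic set of at most $33^2$ grid points within $H$ of $\theta$. We apply Lemma 5.2 to all of these points, so no independence between batches is needed. The total failure probability is at most

$$
0.03+C\sum_{i\ge1}e^{-C_2i/240}+C\sum_{j\ge1}\sum_{d\ge0}e^{-C_2(j+d)/240},
$$

which is below $1/4$ for a large constant $C_2$.

If round $j$ contains a halving, then $H\le1/S_{j-1}$ and $h_{i_j}\ge1/(2S_j)$. Writing $d=i_j-i$ and summing (5.1), the gratings cost at most

$$
Ci_*+\frac C{\mu^2}\sum_{j\ge1}\frac{S_j}{S_{j-1}^2}\sum_{d\ge0}(j+d)2^{-d}\le C\ln R+\frac{C\rho}{\mu^2}.
$$

The coarse search adds $k_*^2\le C\lambda^2/\mu^4$. ∎

With unlimited rounds, the upper and lower bounds agree without any additive loss.

**Theorem 6.2.** *Let $n\ge C\lambda/\mu^2$ and $16\le R\le n/16$. With unlimited rounds, the least budget is $\Theta(\mu^{-4})$ for detection and $\Theta(\mu^{-4}+\ln\ln R)$ for localization at resolution $R$.*

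*Proof.* The lower bounds are Theorems 4.1 and 4.4. The adaptive scheme of Lemma 5.1 detects, and it supplies an estimate of accuracy $16/k_*$.

Suppose that $|\theta-\theta^\circ|\le H$, with $1/R<H\le16/k_*$. Put $\gamma=\mu^2/H$ and $\ell=\gamma^{-1/4}$. Then $C_1/16\le\gamma\le R$, and the number $N$ of columns with $x_i\le\ell$ is at least $n\ell/2$. Measure

$$
Y=\frac1{\mu N}\sum\big(y_j-y_{\theta^\circ}(x_i)\big)I_{ij},
$$

summing over the pixels with $x_i\le\ell$ and $|y_j-y_{\theta^\circ}(x_i)|\le2H$. The mean of $Y$ is within $2H\ell+1/(2n)$ of $u-u^\circ$, and

$$
\operatorname{Var}Y\le\frac{4H^2\cdot5HnN}{\mu^2N^2}\le40H^2\gamma^{-3/4}.
$$

Except with probability $2e^{-\gamma^{1/4}/80}$, the estimate $u^\circ+Y$ thus has error at most $3H\ell+1/(2n)$. Estimate $v$ in the same way.

Put $H'=\max(8H\ell,1/R)$ and round the estimate to $(H'/2)\mathbb Z^2$. The result is within $H'$ of $\theta$. If $H'=1/R$ we stop. Otherwise the new value of $\gamma$ is $\gamma^{5/4}/8\ge\gamma^{6/5}$, because $C_1$ is large. The procedure therefore stops after $O(\ln\ln R)$ steps of two measurements each.

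The successive values of $H$ are deterministic. As in Theorem 6.1, a union bound over the possible references bounds the total failure probability by $0.03+C\sum e^{-\gamma^{1/4}/80}<1/4$, where the sum runs over the steps. ∎

## 7. Discussion.

Linear measurements separate two tasks that the algorithm of [9] performs together. Detection needs only low spatial frequencies, so its cost depends on the contrast alone. Localization needs high frequencies, which can be measured cheaply only when both the height and the slope of the fiber are roughly known. Knowing these two parameters at resolution $k$ increases the sensitivity of a measurement by a factor of order $k^2$. This is the source of the exponent $1/(2^r-1)$.

Our bounds count measurements, and they do not give a sublinear running time when the sums must be formed in software. The lower bounds remain valid under additional sensor noise or quantization, since a scheme can simulate both. The upper bounds assume exact measurements.

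Several questions remain open. For a fixed number $r\ge2$ of rounds, we have determined the cost of detection only up to a factor $\lambda^2$. It would also be interesting to find the corresponding laws for curved fibers and for images containing many edges.
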